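# The Size of the Bounded Revenue Loss in Quantity-Based Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We consider network revenue management with Poisson arrivals at known constant rates, fares at most one, and offers with deterministic consumption. Re-solving is known to keep the loss against hindsight bounded as demand grows. We ask how large that bound must be on a given network. Let $\kappa$ be the largest change that one extra customer causes in a basic allocation of the deterministic linear program (DLP). Let $p$ be the smallest demand share of a customer type, $n$ the number of offers, and $d$ the largest number of offers for one type. A heuristic that re-solves a two-stage stochastic program loses $O((\kappa d/p)\log n)$ on every network, with an absolute constant and without nondegeneracy. Conversely, fix any accept/reject network in which each resource has a local product, some resource is shared, and no product uses more than $L$ units. For $p\le 1/(2n)$, the worst-case loss of the optimal policy on that network is at least $\kappa/(64(L+1)p)$. The loss of each such network is thus determined within a factor $O(L\log n)$. The logarithm cannot be reduced below $\sqrt{\log n}$, and policies guided by the DLP can lose order $n^2$ where $O(n\log n)$ is attainable.

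*Key words:* revenue management; reoptimization; minimax regret; circuit imbalance; logarithmic Sobolev inequality

## 1. Introduction.

We consider a seller who allocates fixed inventories of several resources to customers arriving over a finite horizon. Jasin and Kumar [10] proved that re-solving the DLP keeps the expected revenue loss bounded when demand and capacity are scaled up together, provided that the DLP is nondegenerate. Their explanation is that an optimal basis can correct past deviations. The scaling leaves the network fixed, so the theorem does not say whether the constant is small on a large network, or whether another policy has a much smaller one.

Later work concentrated on the assumptions and on computation. For deterministic consumption, nondegeneracy was removed by Arlotto and Gurvich [2] for one resource, and by Bumpensanti and Wang [5] and Vera and Banerjee [14] for networks. Li, Wang, and Zhang [11] obtain bounded loss with few re-solves and unknown rates. Li and Zhang [12] do so without solving any linear program. For pricing and choice models, see [15, 16].

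Less is known about the constant. For one resource it can be of order $1/p$ [2]. For networks, the bound in [14] is quadratic in an LP sensitivity constant and grows with the sum of the reciprocal demand shares. It is therefore at least quadratic in the number of products. In the other direction, Li and Zhang [12, §3.2] report a 2026 construction of Zhang in which every policy has loss exponential in the number of resources. These results leave open which property of a network governs its loss.

We show that the governing property is the sensitivity $\kappa$. Fix an accept/reject network in which every resource has a local product, some resource is shared, and products use at most $L$ units. Let $\mathcal R(p)$ be the worst loss of the optimal policy against hindsight, over all fares in $[0,1]$, all capacities, and all demand rates with shares at least $p$. For $p\le1/(2n)$,

$$\frac{1}{64(L+1)}\cdot\frac{\kappa}{p}\;\le\;\mathcal R(p)\;\le\;O(\log n)\cdot\frac{\kappa}{p}.$$

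Both inequalities hold for that same network. The upper bound needs none of the structural conditions. With an extra factor $d$, which is necessary, it holds for every nonnegative consumption matrix and for menus of alternative allocations. It has no other dependence on the number of resources.

The policy uses the mid-point schedule of [10] but re-solves a two-stage stochastic program. Such programs were re-solved by Chen and Homem-de-Mello [6], and simulated hindsight solutions are used by Besbes, Kanoria, and Kumar [3]. Some departure from the DLP is needed, as we show by example.

The proof cannot wait for the first change of basis, because in a large or degenerate network that change may come at once. Instead, we show that the hindsight problem has a nearly optimal solution all of whose coordinates are concentrated. The seller can commit to most of this solution in advance. To construct it, we penalize fluctuations and show that the penalty bounds its own cost. The argument combines the logarithmic Sobolev inequality with a determinant estimate that holds for all bases.

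Section 2 gives the model and the policy, and §3 gives two examples. Section 4 proves the lower bound. Section 5 states the general results and outlines the proof of the upper bound. Section 6 treats customers who choose among the fares of one itinerary; the general choice model of [10] is not covered. Section 7 lists open questions. The remaining proofs are in the appendices.

## 2. The model and the proposed policy.

Throughout, $\lesssim$, $\gtrsim$, and $O(\cdot)$ hide absolute constants only.

### 2.1. The setting.

The horizon is $[0,1)$. Customers of types $q=1,\dots,Q$ arrive by independent Poisson processes with rates $\lambda_q>0$. Put
$$\Lambda=\sum_q\lambda_q,\qquad p_q=\lambda_q/\Lambda,\qquad p=\min_qp_q.$$

There are $m$ resources with capacities $C\ge0$, and $n$ offers divided into menus $S_1,\dots,S_Q$. The seller observes each customer's type $q$ and selects an offer $j\in S_q$. This earns $r_j\in[0,1]$ and consumes column $j$ of a matrix $A\in\mathbb R_+^{m\times n}$. Each menu contains a *null offer*, which earns and consumes nothing. We assume $d=\max_q|S_q|\ge2$.

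Let $P$ be the type–offer incidence matrix. We call $(A,P)$ the *network*. It is an *accept/reject network* if each menu consists of the null offer and one product, whose consumption we denote by $a_q$. A product is *local* to resource $i$ if it uses one unit of $i$ and nothing else.

Policies are nonanticipating and must respect capacity on every path. Let $R_\pi$ be the revenue of policy $\pi$, and let $V_{\rm opt}=\sup_\pi\mathbf E[R_\pi]$.

### 2.2. The DLP and its sensitivity.

Define
$${\rm LP}(c,b)=\max\{r'x:\ Ax\le c,\ Px=b,\ x\ge0\}.$$
The DLP at time $t$ is this program with the remaining capacity and $b=(1-t)\lambda$. If $N$ is the vector of total arrivals, the hindsight bound is $V_{\rm hind}=\mathbf E[{\rm LP}(C,N)]\ge V_{\rm opt}$. The *loss* of $\pi$ is $V_{\rm hind}-\mathbf E[R_\pi]$.

A *basis* $B$ is a nonsingular matrix formed by $m+Q$ columns of
$$M=\begin{bmatrix}A&I\\P&0\end{bmatrix}.$$
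Let $\Theta_B$ be the $n\times Q$ matrix whose column $q$ is the offer part of $B^{-1}(0,e_q)$, with zeros for nonbasic offers. This column is the response of the basic allocation to one extra customer of type $q$. Define
$$\kappa=\max_{B,j,q}|(\Theta_B)_{jq}|.$$

The number $\kappa$ depends only on the network. The basis of slacks and null offers shows that $\kappa\ge1$. Also, $\kappa$ is at most the circuit imbalance of $M$ [7, Proposition 3.1].

For accept/reject networks there is a simpler formula. Given a basis, let $F$ be the set of types with both offers basic, and let $I$ be the set of resources with nonbasic slack. Then $W=(a_{iq})_{i\in I,q\in F}$ is square and nonsingular. Conversely, any such $W$, with one offer chosen for each type outside $F$, gives a basis. An extra customer of type $q$ takes the null offer if it is basic. Otherwise she takes the product, and sales in $F$ change by $-W^{-1}a_{I,q}$. Hence
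$$\kappa=\max\Big\{1,\ \max_{W,\ j\in F,\ q\notin F}\big|(W^{-1}a_{I,q})_j\big|\Big\}.\tag{1}$$

For example, $\kappa=1$ for hotel stays, whose matrix is totally unimodular. For itineraries with at most two legs, $\kappa\le2$ [7, Theorem 3.10].

### 2.3. The proposed TQC heuristic.

Set
$$\rho=\kappa d/p,\qquad H=\log(2n),\qquad K=\rho H.$$
Note that $Q\le n\le\rho$. We soften the demand constraints by defining
$$f(x,b)=r'x-\sum_q\frac{((Px)_q-b_q)^2}{2Kp_q},\qquad G(c,b)=\max\{f(x,b):x\ge0,\ Ax\le c\}.$$

Suppose that capacity $c$ remains and $\tau$ more customers are expected. A *quota* is a vector $z\ge0$ with $Az\le c$ and $(Pz)_q=\frac34\tau p_q$ for all $q$. Null offers always provide one. The value of a quota under demand $b$ is
$$G_z(b)=r'z+G\big(c-Az,(b-Pz)^+\big).$$

**Two-Stage Quota Control (TQC).** Let $t_\ell=1-2^{-\ell}$ and $\tau_\ell=2^{-\ell}\Lambda$. For $\ell=0,1,\dots$, as long as $\tau_\ell p\ge8d$, do the following.

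(i) At time $t_\ell$, choose a quota $z$ maximizing $\mathbf E[G_z(N^\ell)]$, where $N^\ell$ is the demand in $[t_\ell,1)$.

(ii) During $[t_\ell,t_{\ell+1})$, give each customer any offer $j$ of her menu that has been used fewer than $\lfloor z_j\rfloor$ times in this phase. If there is none, give the null offer.

After the last phase, act in any feasible way.

The policy is feasible because $Az\le c$. Step (i) is a concave maximization, and its sample-average version is a convex quadratic program. Any upper bound on $\kappa$ may replace $\kappa$ in the policy, and it then replaces $\kappa$ in the guarantee.

## 3. Two examples.

Both examples are accept/reject networks with equal rates and at most two legs per product. On both, Theorem 5.1 gives TQC a loss of $O(Q\log Q)$. The proofs are in Appendix A.

### 3.1. Example 1—a hub.

Call a policy *DLP-guided* if it sells a product only when that product has a positive allocation in some optimal solution of the current DLP or of an earlier one. This class includes the probabilistic control of [10] under every schedule. It also includes the rules in [5, 14] that round the DLP solution.

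Let $k$ be an integer and $\nu=\lceil12\sqrt k\rceil$. There are $\nu$ spokes of capacity $k$ and a hub of capacity $(\nu-1)k$. Through product $i$ uses spoke $i$ and the hub, and has fare $1$. One local product uses the hub and has fare $1/2$. All $Q=\nu+1$ rates equal $k$.

**PROPOSITION 3.1.** *For large $k$, every DLP-guided policy has $V_{\rm opt}-\mathbf E[R_\pi]\gtrsim Q^2$.*

Random shortfalls on the spokes almost certainly free enough hub capacity for all local customers. The DLP detects this only after a fixed fraction of them has been turned away.

### 3.2. Example 2—a line.

There are $m$ resources, each of capacity $2m$, and all rates equal $m$. Each resource has a local product with fare $1$. For $1\le i<m$, link product $i$ uses resources $i$ and $i+1$ and has fare $1$. Link products $0$ and $m$ use only resources $1$ and $m$, respectively, and have fare $1/2$. Here $\kappa=1$ and $1/p=Q=2m+1$.

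**PROPOSITION 3.2.** *For large $m$, $V_{\rm hind}-V_{\rm opt}\gtrsim Q\sqrt{\log Q}$.*

Thus no bound of the form $O(\kappa d/p)$ holds for all networks.

## 4. Special case: A single basis.

The lower bound comes from instances in which one basis is optimal in hindsight with overwhelming probability. It extends the rare-class mechanism of [2] to a general network.

**THEOREM 4.1.** *Consider an accept/reject network in which every resource has a local product, some resource is used by two products, and $\sum_ia_{iq}\le L$ for all $q$. Let $0<p\le1/(2n)$. There are fares in $[0,1]$, demand shares with minimum $p$, and capacities proportional to $\Lambda$ such that*
$$\liminf_{\Lambda\to\infty}\,(V_{\rm hind}-V_{\rm opt})\ge\frac{\kappa}{64(L+1)p}.$$

PROOF. *Step 1.* A shared resource gives two $1\times1$ matrices $W$ with reciprocal ratios in (1). The inner maximum is therefore at least one, and it equals $\kappa$. Let $W,I,F,j,q$ attain it.

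Let $\mu$ be row $j$ of $W^{-1}$, extended by zero outside $I$. Then
$$\mu'a_j=1,\qquad \mu'a_{j'}=0\quad(j'\in F\setminus\{j\}),\qquad|\mu'a_q|=\kappa.$$
Moreover, $|\mu_i|\le\kappa$ for each $i$. If the local product of $i$ lies in $F$, then $\mu_i\in\{0,1\}$. Otherwise (1) applies to that product.

*Step 2.* Give every type other than $q$ the share $p$, so that $p_q\ge1/2$. Put $\beta=1/(L+1)$. Give product $j'\in F$ the fare $\beta\sum_{i\in I}a_{ij'}$, and give product $q$ the fare $\beta(1+\sum_{i\in I}a_{iq})$. All other fares are zero, and we may assume that those products are never sold. Set
$$C_i=\lambda_qa_{iq}+\tfrac12\Lambda p\sum_{j'\in F}a_{ij'}\quad(i\in I),\qquad C_i=2L\Lambda\quad(i\notin I).$$

If $y$ denotes sales and $s$ unused capacity, the revenue is
$$\bar R-\beta\Big(\sum_{i\in I}s_i+N_q-y_q\Big),\qquad\text{where }\ \bar R=\beta\sum_{i\in I}C_i+\beta N_q.\tag{2}$$
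In hindsight, take $y_q=N_q$ and $y_F=\frac12\Lambda p\mathbf 1-W^{-1}a_{I,q}(N_q-\lambda_q)$. This earns $\bar R$, and it is feasible outside an event whose probability is exponentially small in $\Lambda$. Hence $V_{\rm hind}\ge\mathbf E[\bar R]-o(1)$.

*Step 3.* Under any policy, $\mu's=\mu'C-y_j-(\mu'a_q)y_q$. By Step 1, the parenthesis in (2) is at least
$$\left|N_q-\frac{\mu'C-y_j}{\mu'a_q}\right|.$$

Condition on the history up to the time when $\tau\ge1$ further customers are expected. Later sales of product $j$ have mean at most $\tau p$. Later arrivals of type $q$ form a Poisson variable $Z$ with mean at least $\tau/2$. If $Z'$ is an independent copy, then for every $x$,
$$\mathbf E|Z-x|\ge\tfrac12\mathbf E|Z-Z'|\ge\sqrt\tau/4$$
by fact (F1) of Appendix B.1. Therefore
$$\mathbf E[\bar R]-V_{\rm opt}\ge\beta\big(\sqrt\tau/4-\tau p/\kappa\big).$$
Take $\tau=(\kappa/(8p))^2$, which is at least one because $n\ge4$. □

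REMARK 1. Take $m$ local products, and for $2\le i\le m$ add a product using one unit of resource $i-1$ and two units of resource $i$. Then $L=3$ and $\kappa\ge2^{m-1}$. Exponential loss is thus a special case of Theorem 4.1.

REMARK 2. With larger menus, a factor $d$ appears. Take $d-1$ resources, each with a local product of fare $1$. Add one type of share $p\le1/(4d)$ that can be placed on any resource for fare $1/2$, and split the other demand equally. The matrix $M$ is totally unimodular, so $\kappa=1$. Let each capacity be its mean local demand plus $\Lambda p/(2(d-1))$. The argument of Steps 2–3 bounds the limiting loss below by $\frac12(\sqrt{(d-1)\tau}/4-\tau p)$ for $\tau\ge d-1$. The best $\tau$ gives $(d-1)/(128p)$.

## 5. General results.

### 5.1. A bound for every network.

**THEOREM 5.1.** *In the setting of §2, for every network and all capacities, rates, and fares in $[0,1]$,*
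$$V_{\rm opt}-\mathbf E[R_{\rm TQC}]\le V_{\rm hind}-\mathbf E[R_{\rm TQC}]\lesssim\frac{\kappa d}{p}\log(2n).$$
*If step (i) is solved approximately, the sum of the expected optimization errors is added to the bound.*

Together with Theorem 4.1, this gives the characterization stated in §1.

**THEOREM 5.2.** *Fix a network and a number $p$ as in Theorem 4.1. Let $\mathcal R(p)$ be the supremum of $V_{\rm hind}-V_{\rm opt}$ over fares in $[0,1]$, capacities, and rates with all shares at least $p$. Then*
$$\frac{\kappa}{64(L+1)p}\le\mathcal R(p)\lesssim\frac{\kappa}{p}\log(2n).$$

In particular, degeneracy and changes of basis raise the worst-case loss of such a network by at most a factor $O(L\log n)$ over the single-basis instances of §4.

### 5.2. Outline of proof of Theorem 5.1.

*Step 1.* We compare hindsight values at successive re-solving times, as in [5, 14]. Fix $c$ and $\tau$, and let $N_q$ be independent Poisson variables with means $\tau p_q$. Define the cost of committing to a quota by
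$$g_z(b)=G(c,b)-G_z(b),\qquad\Delta(c,\tau)=\min_z\mathbf E[g_z(N)].$$

**LEMMA 5.1.** *We have $V_{\rm hind}-\mathbf E[R_{\rm TQC}]\le\sum_\ell\sup_c\Delta(c,\tau_\ell)+O(K)$, where the sum runs over the phases.*

*Step 2.* One quota can serve all allocations in a small cube. Put
$$\mathcal B=\{b:|b_q-\tau p_q|\le\tau p_q/8\ \text{ for all }q\},\qquad\delta=\frac{\tau p}{16d}=\frac{\kappa\tau}{16\rho}.$$

**LEMMA 5.2.** *Suppose that $\mathcal N=\{x\ge0:Ax\le c,\ \|x-\bar x\|_\infty\le\delta\}$ is nonempty. Then some quota $z$ satisfies $G_z(b)\ge f(x,b)$ for all $x\in\mathcal N$ and $b\in\mathcal B$.*

*Step 3.* We bound the response of a penalized solution to demand, whichever constraints are tight. Let $E\subseteq\mathbb R^n$ be a subspace defined by some of the equations $h_j=0$ and $(Ah)_i=0$. For a positive diagonal matrix $R$, define the linear map
$$Jv=\arg\min_{h\in E}\Big\{h'Rh+\sum_q\frac{((Ph)_q-v_q)^2}{Kp_q}\Big\}.\tag{3}$$

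**LEMMA 5.3.** *For all such $E$ and $R$,*
$$\sum_qp_q\,(Je_q)'R(Je_q)\le\min\Big\{e\kappa\sqrt{\operatorname{tr}R/K},\ \ \kappa^2\operatorname{tr}R\Big\}.$$

The first bound grows only as the square root of the penalty. This is what allows the penalty to bound its own cost.

*Step 4.* Let $\xi$ be standard Gaussian in $\mathbb R^Q$. Let $b=b(\xi)$ be the projection of $(\tau p_q+\sqrt{\tau p_q}\,\xi_q)_q$ onto $\mathcal B$. Put $x_{\max}=2\tau+K$ and
$$\mathcal X=\{x\in[0,x_{\max}]^n:Ax\le c\}.$$
Call a random vector $X(\xi)\in\mathcal X$ *$u$-concentrated* if some deterministic $\bar x$ satisfies
$$\mathbf E\exp\big((X_j-\bar x_j)^2/u^2\big)\le2\quad\text{for all }j.$$
Let $\Phi(u)$ be the infimum of $\mathbf E[G(c,b)-f(X,b)]$ over all such $X$. The next lemma is the main step.

**LEMMA 5.4.** *For all $u>0$, $\Phi(u)\lesssim\kappa^2\tau^2/(Ku^2)$. If $u^2\ge504\kappa^2\tau$, then $\Phi(u)=0$.*

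*Step 5.* We take $u=\delta/\sqrt{2H}$, so that $X$ lies in a cube of radius $\delta$ with high probability. A phase then costs $O(\rho)$. Only $O(H)$ phases need this estimate, and the others together cost $O(\rho H)$. Appendix C.3 gives the details.

## 6. Choice among the fares of an itinerary.

Suppose now that each type $q$ wants one itinerary $a_q$, and that her purchase is random. Offer $j$ produces a sale with probability $\alpha_j$ and has expected revenue $r_j\le\alpha_j$. This covers finite price menus and buy-up between fare classes.

We use the marginal revenue transformation of Fiig et al. [8]. Let $\hat r_q$ be the least nondecreasing concave majorant of the points $(\alpha_j,r_j)$, $j\in S_q$, which include $(0,0)$. For each linear piece of length $\theta$ and positive slope, create an accept/reject type with rate $\theta\lambda_q$, consumption $a_q$, and that slope as its fare.

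**COROLLARY 6.1.** *In this choice model, TQC yields a policy $\pi$ with $V_{\rm opt}-\mathbf E[R_\pi]\lesssim(\kappa/p)\log(2n)$, where $\kappa$, $p$, and $n$ are those of the transformed instance.*

PROOF. The transformed seller can imitate offer $j$ by accepting the steepest pieces up to total length $\alpha_j$, randomizing on the last one. If the pieces run out, she discards capacity at the missing rate. She earns $\hat r_q(\alpha_j)\ge r_j$ per original customer. The transformed optimal value is therefore at least the original one.

Conversely, suppose that TQC would currently accept pieces of total length $\alpha$. These earn at most $\hat r_q(\alpha)$. A mixture of two original offers sells with probability $\alpha$ and earns exactly $\hat r_q(\alpha)$. After a sale, report to TQC an accepted piece drawn in proportion to its length. After no sale, report a rejected piece or no arrival, with the corresponding conditional probabilities. This reproduces the law of the state of TQC with at least its expected revenue. Now apply Theorem 5.1. □

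## 7. Future research.

(i) *The logarithm.* The best factor in Theorem 5.1 lies between $\sqrt{\log n}$ and $\log n$.

(ii) *Prescribed demand.* Theorem 5.2 takes the worst case over demand shares. A characterization for a given vector of shares, or one without the factor $L$, remains open.

(iii) *General choice.* With arbitrary random consumption, the offers affect the variance of the noise. Lemma 5.4 treats exogenous noise and does not apply directly.

## Appendix A. Proof of results in §3.

### A.1. Proof of Proposition 3.1.

Index the local product by $0$; sums over $i$ run over the spokes. For large $k$, $\mathbf E(k-N_i)^+\ge\sqrt k/3$. Hence $D=\sum_i(k-N_i)^+$ has mean at least $4k$ and variance at most $\nu k$.

Selling $N_0$ local units and $\min\{N_i,k\}$ through units overuses the hub by $(N_0+k-D)^+$, whose mean is $O(k^{3/4})$. Thus
$$V_{\rm hind}\ge\sum_i\mathbf E\min\{N_i,k\}+k/2-O(k^{3/4}).\tag{A1}$$

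Let $N_i(t)$ and $y_i(t)$ be arrivals and sales in $[0,t]$, and put $\Psi(t)=\sum_i(tk-y_i(t))^+$. An optimal DLP solution can include the local product only if the remaining hub capacity exceeds $\sum_i\min\{k-y_i(t),(1-t)k\}$. This requires $\Psi(t)>k$.

Let $\theta=52^{-2}$ and $\sigma=\theta\wedge\inf\{t:\Psi(t)\ge k\}$. No local sale occurs in $[0,\sigma]$. If $\mathbf P(\sigma=\theta)\ge1/2$, the expected local revenue falls short of $k/2$ by at least $k\theta/4$.

Otherwise, let $\zeta_i=(1-\sigma)k-(N_i-N_i(\sigma))$. Then
$$\min\{N_i,k\}-y_i(1)\ge(\sigma k-y_i(\sigma)+\zeta_i)^+-(\sigma k-N_i(\sigma)+\zeta_i)^+.$$
The right side is nonnegative and nondecreasing in $\zeta_i$. Given the history at $\sigma$, the event $\zeta_i\ge0$ has probability at least $1/3$. Optional stopping gives $\mathbf E|\sigma k-N_i(\sigma)|\le\sqrt{k\theta}$. Since $\nu\le13\sqrt k$, the expected shortfall in through revenue is at least
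$$\tfrac13\big(\mathbf E\Psi(\sigma)-\nu\sqrt{k\theta}\big)\ge\tfrac13(k/2-k/4).$$

In both cases, (A1) gives a loss $\gtrsim k\gtrsim Q^2$. Theorem 5.1 gives $V_{\rm hind}-V_{\rm opt}=O(Q\log Q)$, and the result follows. □

### A.2. Proof of Proposition 3.2.

Let $N_i$ be local demand and $y_i$ link sales. Put $Z_i=N_i+y_{i-1}+y_i-2m$. Twice the revenue equals $2m^2+\sum_iN_i-D$, where $D$ is total unused capacity plus rejected local demand. We always have $D\ge\sum_i|Z_i|$.

*Hindsight.* Set $y_0=m/2$, and let $y_i$ be the projection of $2m-N_i-y_{i-1}$ onto $[m/4,3m/4]$. With $v_i=y_i-m/2$,
$$v_i^2+\tfrac m2|Z_i|\le(v_{i-1}+N_i-m)^2.$$
Taking expectations and summing gives $\mathbf E\sum_i|Z_i|\le2m$. Truncating each $y_i$ at its demand adds at most $2(m+1)$, by (F2). Filling the remaining capacity with local demand gives $D=\sum_i|Z_i|$. Hence $\mathbf E D\le6m$ in hindsight.

*Online.* We use a multiscale test function in the spirit of Ajtai, Komlós, and Tusnády [1]. Let $l_0$ be the largest integer with $2^{l_0+10}\le m$. For $l=l_0,\dots,1$, divide the first $2^{l_0+10}$ resources into consecutive blocks of length $2^{l+10}$. Assign to level $l$ the time window $[1-2^{l+1}/m,\,1-2^l/m)$.

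For a block $I$ of level $l$, let $T_I$ be the sum over $i\in I$ of $(-1)^i$ times the local arrivals in that window. This variable is symmetric, and $\mathbf E|T_I|\ge16\cdot2^l$ by (F1).

Put $a=1/(4\sqrt{l_0})$ and define
$$w_i=a\sum_{I\ni i}\chi_I\operatorname{sign}(T_I).$$
Here $\chi_I=1$ if the contribution of the larger blocks containing $I$ has absolute value at most $3/4$, and $\chi_I=0$ otherwise. Then $|w_i|\le1$, and $\chi_I$ is known before the window of $I$ opens. The partial sums form a martingale with variance at most $1/16$, so $\mathbf P(\chi_I=1)\ge1/2$.

In $\sum_{i\in I}(-1)^iZ_i$, the constants cancel, and so do all link sales except those at the two ends. Multiply this sum by $\chi_I\operatorname{sign}(T_I)$ and take expectations. Events before the window, and local arrivals after it, contribute zero. Local arrivals in the window contribute at least $8\cdot2^l$. Sales of the two end links from the start of the window onward contribute at least $-4\cdot2^l$.

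Level $l$ has $2^{l_0-l}$ blocks. Therefore
$$\mathbf E D\ge\mathbf E\sum_i(-1)^iw_iZ_i\ge4a\,l_0\,2^{l_0}\gtrsim m\sqrt{\log m}.\qquad\square$$

## Appendix B. Preliminaries for the proofs.

### B.1. Probabilistic facts.

**(F1)** If $D$ is the difference of two i.i.d. Poisson variables and has variance $v\ge1$, then $\mathbf E D^4\le4v^2$. Hölder's inequality gives $\mathbf E|D|\ge\sqrt v/2$.

**(F2)** For $a>0$, $(|x|-a)^+\le\min\{x^2/(4a),\,x^4/a^3\}$. So a Poisson variable $Z$ with mean $\mu\ge1$ has $\mathbf E(|Z-\mu|-\mu/4)^+\le256/\mu$. Chernoff's bound gives $\mathbf P(|Z-\mu|>\epsilon\mu)\le2e^{-\epsilon^2\mu/3}$ for $\epsilon\le1$.

**(F3)** A sum of i.i.d. variables, each with variance $\sigma^2$ and third absolute central moment $\gamma$, is within Wasserstein-1 distance $\gamma/\sigma^2$ of the normal law with the same mean and variance [9]. Taking $\lceil\mu\rceil$ summands, a Poisson variable of mean $\mu\ge1$ can be coupled with a normal variable of mean and variance $\mu$ at expected distance $O(1)$.

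**(F4)** A Lipschitz function $F$ of a standard Gaussian vector satisfies the Poincaré inequality and Gross's logarithmic Sobolev inequality [4]:
$$\operatorname{Var}F\le\mathbf E|\nabla F|^2,\qquad\mathbf E[F^2\log F^2]-\mathbf E[F^2]\log\mathbf E[F^2]\le2\mathbf E|\nabla F|^2.$$

### B.2. Properties of $G$ and proof of Lemma 5.1.

For $b,c\ge0$ and $\epsilon\ge0$, and for $y\ge0$ with $Ay\le c$,
$${\rm LP}(c,b)\le G(c,b)\le\|b\|_1+K/2,\tag{B1}$$
$$0\le G(c,b+\epsilon e_q)-G(c,b)\le\epsilon,\tag{B2}$$
$$G(c,b+Py)\ge r'y+G(c-Ay,b).\tag{B3}$$

The upper bound in (B1) uses $r'x\le\sum_q(Px)_q$ and $v-v^2/(2Kp_q)\le Kp_q/2$. For the lower bound in (B2), add $\epsilon$ null offers. For the upper bound, remove $\min\{\epsilon,(Px)_q\}$ units of type $q$ from a solution for $b+\epsilon e_q$. This loses at most $\epsilon$ in revenue, and the new penalty at $b$ is no larger than the old one. Inequality (B3) follows by adding $y$ to a solution.

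Consider one phase. Write $N^\ell=N'+N''$, where $N'$ is the demand during the phase. Let $y\le z$ count the offers made within the quota, and put $o=N'-Py$. Apply (B3) to $z-y$ and then use (B2):
$$\begin{aligned}G_z(N^\ell)&\le r'y+G\big(c-Ay,\ N''+o+(Pz-N^\ell)^+\big)\\&\le r'y+G(c-Ay,N'')+\|o\|_1+\|(Pz-N^\ell)^+\|_1.\end{aligned}$$

Since $d\le\tau_\ell p/8$, we have $o_q\le(N'_q-\frac58\tau_\ell p_q)^+$. By (F2), the last two terms have mean $O(Q/(\tau_\ell p))$. Put $U_\ell(c)=\mathbf E\,G(c,N^\ell)$. As $N''$ is independent of $y$,
$$U_\ell(c)\le\Delta(c,\tau_\ell)+\mathbf E[r'y+U_{\ell+1}(c-Ay)]+O\big(Q/(\tau_\ell p)\big).$$
An optimization error in step (i) is added to $\Delta$ here.

Sum over the phases. The error terms total $O(Q)$. By (B1), $U_0(C)\ge V_{\rm hind}$, and the final value of $U$ is at most $8d/p+K/2$. □

### B.3. Proof of Lemma 5.2.

Let $y_j=(\bar x_j-\delta)^+$. Every $x\in\mathcal N$ satisfies $y_j\le x_j\le y_j+2\delta$. If $(Py)_q\ge\frac34\tau p_q$, scale $y$ down on $S_q$ to obtain equality. Otherwise add the deficit to the null offer of $q$. The result $z$ is a quota, because $Az\le Ay\le c$.

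Given $x\in\mathcal N$, add the same deficits to its null offers to obtain $\tilde x\ge z$. For a type with a deficit,
$$(Px)_q\le(P\tilde x)_q\le\tfrac34\tau p_q+2d\delta\le b_q.$$
So the penalty does not increase, and
$$G_z(b)\ge r'z+f(\tilde x-z,b-Pz)=f(\tilde x,b)\ge f(x,b).\qquad\square$$

### B.4. Proof of Lemma 5.3.

*Step 1. Every $l\times l$ minor of every $\Theta_B$ is at most $\kappa^l$ in absolute value.* Take a nonsingular submatrix of $\Theta=\Theta_B$ and a nonzero entry $\Theta_{jq}$ in it. The vector $(0,e_q)$ is the column of a null offer, so exchanging it for column $j$ gives a basis $B_1$. For basic $j'\ne j$,
$$(\Theta_{B_1})_{j'q'}=\Theta_{j'q'}-\Theta_{j'q}\Theta_{jq'}/\Theta_{jq}.$$
This is the Schur complement. The minor is therefore $\pm\Theta_{jq}$ times a minor of $\Theta_{B_1}$ of order $l-1$, and the claim follows by induction.

*Step 2.* Take the columns of $M$ for those offers and slacks whose equations are not imposed in $E$. Choose a maximal independent subset and extend it to a basis $B$. If $v\in PE$, then $(0,v)$ lies in the span of that subset. Hence $\Theta_Bv\in E$ and $P\Theta_Bv=v$.

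*Step 3.* Let $D=\operatorname{diag}(1/(Kp_q))$. Give $E$ the inner product defined by $R$, and let $Z=D^{1/2}P$ on $E$. Then $JD^{-1/2}=(I+Z^*Z)^{-1}Z^*$. If $\zeta_1\le\zeta_2\le\cdots$ are the nonzero singular values of $Z$, the quantity to be bounded equals
$$\frac1K\sum_l\frac{\zeta_l^2}{(1+\zeta_l^2)^2}\le\frac1K\sum_l\min\{1/4,\ \zeta_l^{-2}\}.\tag{B4}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $R^{1/2}\Theta_BD^{-1/2}$. By Step 2, $\Theta_BD^{-1/2}$ is a right inverse of $Z$ on its range. The pseudoinverse gives the shortest preimage, so the min–max principle yields $\zeta_l^{-1}\le s_l$. Since $\sum_ls_l^2\le\kappa^2K\operatorname{tr}R$, the second bound follows.

*Step 4.* We pass from minors to singular values, as is done in discrepancy theory [13]. By the Cauchy–Binet formula, the $l$th elementary symmetric function of $s_1^2,s_2^2,\dots$ is the sum of the squared $l\times l$ minors. Step 1 gives
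$$s_l^{2l}\le\kappa^{2l}\,\frac{(\operatorname{tr}R)^l}{l!}\,\frac{K^l}{l!}.$$
Hence $s_l\le a/l$ with $a=e\kappa\sqrt{K\operatorname{tr}R}$. The last sum in (B4) is at most $\int_0^\infty\min\{1/4,a^2/x^2\}\,dx=a$. This proves the first bound. □

### B.5. Perturbation analysis.

For $b\in\mathcal B$, a maximizer in $G(c,b)$ has $(Px)_q\le b_q+Kp_q$. Otherwise, reducing a positive coordinate in $S_q$ would improve it. Thus $G(c,b)=\max_{x\in\mathcal X}f(x,b)$.

**LEMMA B.1.** *Let each $\psi_j$ be smooth with $\psi_j''>0$, and let $\xi\mapsto b(\xi)$ be any Lipschitz map. Let $X(\xi)$ maximize $f(x,b(\xi))-\sum_j\psi_j(x_j)$ over $\mathcal X$. Then $X$ is Lipschitz. For almost every $\xi$,*
$$\partial X/\partial\xi=J\,\partial b/\partial\xi,$$
*where $J$ is given by (3) for some $E$ and for $R=\operatorname{diag}(\psi_j''(X_j))$.*

PROOF. The objective is strongly concave on $\mathcal X$, and its gradient is affine in $b$. So $X$ is Lipschitz.

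Partition the values of $\xi$ into finitely many sets according to the constraints that are tight at $X(\xi)$. On one such set, let $E$ be the space of directions preserving those constraints. There $X$ stays in a fixed translate of $E$, and
$$h'\big(r-P'D(PX-b)-\psi'(X)\big)=0\quad\text{for all }h\in E.$$
A Lipschitz function has zero derivative almost everywhere on a set where it is constant. So, almost everywhere on this set, each partial derivative $\dot X$ lies in $E$ and satisfies $h'(R\dot X+P'D(P\dot X-\dot b))=0$ for all $h\in E$. These are the optimality conditions of (3). □

## Appendix C. Completing the proofs of results in §5.

### C.1. A moment inequality.

Let $\phi(y)=e^{y^2}$, so that $\phi''(y)=(2+4y^2)\phi(y)$.

**LEMMA C.1.** *Let $Y$ be a bounded Lipschitz function of a standard Gaussian vector, with $\mathbf E\phi(Y)=2$ and $\mathbf E\phi'(Y)=0$. Put $\mathcal E=\mathbf E[\phi''(Y)|\nabla Y|^2]$. Then $\mathbf E\phi''(Y)\le252\,\mathcal E$.*

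PROOF. The logarithmic Sobolev inequality for $e^{Y^2/2}$ gives
$$\mathbf E[Y^2\phi(Y)]\le2\log2+\mathcal E/2.\tag{C1}$$
Hence $\mathbf E\phi''(Y)\le10+2\mathcal E$, and it suffices to show that $\mathcal E\ge1/25$. We may assume $\mathcal E\le1$ and, by symmetry, $\mathbf P(Y\le0)\ge1/2$.

Let $F=(\phi(Y^+)-1)^{1/2}\ge Y^+$. For $y>0$, the squared derivative of $(\phi(y)-1)^{1/2}$ is
$$\frac{y^2\phi(y)}{1-e^{-y^2}}\le(1+y^2)\phi(y)\le\phi''(y)/2.$$
Since $F$ vanishes with probability at least $1/2$, the Poincaré inequality gives $\mathbf E F^2\le2\operatorname{Var}F\le\mathcal E$. By Cauchy–Schwarz and (C1),
$$\mathbf E[Y^+\phi(Y)]=\mathbf E Y^++\mathbf E[Y^+F^2]\le\sqrt{\mathcal E}\Big(1+\sqrt{\mathbf E[Y^2\phi(Y)]}\Big)\le\tfrac52\sqrt{\mathcal E}.$$
Finally, $\phi(y)-1\le|y|\phi(y)$ and $\mathbf E[Y\phi(Y)]=0$. Thus
$$1\le\mathbf E[|Y|\phi(Y)]=2\mathbf E[Y^+\phi(Y)]\le5\sqrt{\mathcal E}.\qquad\square$$

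### C.2. Proof of Lemma 5.4.

*Step 1. Choice of the penalty.* Fix $u,\eta>0$. For $w\in[\eta,\bar w]^n$ and $\bar x\in[0,x_{\max}]^n$, define
$$\Gamma(w,\bar x)=\mathbf E\max_{x\in\mathcal X}\Big\{f(x,b)-\sum_jw_j\Big[\phi\Big(\frac{x_j-\bar x_j}{u}\Big)-2\Big]\Big\}.$$
This function is convex in $w$. It is concave in $\bar x$, because the expression in braces is jointly concave in $(x,\bar x)$. The maximizer is unique, so $\Gamma$ is continuously differentiable. By the minimax theorem it has a saddle point $(w,\bar x)$, at which
$$\mathbf E f(0,b)+\sum_jw_j\le\Gamma(w,0)\le\Gamma(w,\bar x)\le\Gamma(\eta\mathbf 1,\bar x)\le\mathbf E\,G(c,b)+n\eta.$$
For large $\bar w$, therefore, every $w_j<\bar w$.

Let $X$ be the maximizer at the saddle point, and put $Y_j=(X_j-\bar x_j)/u$. The first-order conditions are
$$\mathbf E\phi(Y_j)\le2,\ \text{ with equality if }w_j>\eta;\qquad\mathbf E\phi'(Y_j)=0.\tag{C2}$$
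The last equation also holds when $\bar x_j$ is an endpoint. For example, if $\bar x_j=0$, then $Y_j\ge0$, while optimality requires $\mathbf E\phi'(Y_j)\le0$. By (C2), $X$ is $u$-concentrated.

*Step 2. The penalty is small.* Let $T=\sum_jw_j\mathbf E\phi''(Y_j)$ and $R=\operatorname{diag}(w_j\phi''(Y_j)/u^2)$. Then $\mathbf E\operatorname{tr}R=T/u^2$.

Since $|Y_j|\le x_{\max}/u$, the indices with $w_j=\eta$ contribute $o(1)$ to $T$ as $\eta\to0$. Lemma C.1 applies to all other indices, so
$$T\le252\,\mathbf E\sum_jR_{jj}|\nabla X_j|^2+o(1).$$
The matrix $\partial b/\partial\xi$ is diagonal with entries in $[0,\sqrt{\tau p_q}]$. Lemma B.1, Lemma 5.3, and Jensen's inequality give
$$T\le252\,\tau\min\Big\{\frac{e\kappa\sqrt T}{u\sqrt K},\ \frac{\kappa^2T}{u^2}\Big\}+o(1).$$
Thus $T\le(252e)^2\kappa^2\tau^2/(Ku^2)+o(1)$. If $u^2\ge504\kappa^2\tau$, then $T=o(1)$.

*Step 3. Doubling $u$.* Let $\tilde X$ be $2u$-concentrated with center $\tilde x$, and put $\tilde Y_j=(\tilde X_j-\tilde x_j)/(2u)$. Concavity of $f$ and optimality of $X$ give
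$$f(\tilde X,b)-f(X,b)\le\sum_jw_j\phi'(Y_j)\frac{\tilde X_j-X_j}{u}.$$
On taking expectations, the centers drop out by (C2). The right side becomes $\sum_jw_j\mathbf E[\phi'(Y_j)(2\tilde Y_j-Y_j)]$.

Convexity gives $\phi'(y)\tilde y\le\phi(\tilde y)+y\phi'(y)$. Also, $y\phi'(y)\le\phi''(y)/2$ and $\phi''\ge2$. Each expectation is therefore at most
$$4+\tfrac12\mathbf E\phi''(Y_j)\le3\,\mathbf E\phi''(Y_j).$$
Hence $\Phi(u)\le\Phi(2u)+3T$.

Let $\eta\to0$ and sum this inequality over $u,2u,4u,\dots$. The sum terminates, because every $X\in\mathcal X$ is $u$-concentrated once $u\ge2x_{\max}$, and then $\Phi(u)=0$. Both claims follow from Step 2. □

### C.3. Proof of Theorem 5.1.

By (B2), both $G(c,\cdot)$ and $G_z$ have slopes in $[0,1]$ in each coordinate. Hence
$$|g_z(b)-g_z(\tilde b)|\le\|b-\tilde b\|_1\qquad(b,\tilde b\ge0).\tag{C3}$$

Let $X$ be $u$-concentrated. The event $\|X-\bar x\|_\infty>\delta$ has probability at most $\epsilon=2ne^{-\delta^2/u^2}$. Suppose that $\epsilon\le1/2$, and take the quota $z$ from Lemma 5.2. Outside that event, $g_z(b)\le G(c,b)-f(X,b)$.

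By (B3), $g_z\ge0$ on $\mathcal B$. By (C3) and the Poincaré inequality, $\operatorname{Var}g_z(b)\le\tau$. Therefore
$$\mathbf E g_z(b)\le\mathbf E[G(c,b)-f(X,b)]+\epsilon\,\mathbf E g_z(b)+\sqrt{\epsilon\tau}.$$
By (F2) and (F3), we can couple $N$ and $b$ so that $\mathbf E\|N-b\|_1\lesssim Q$. Consequently,
$$\Delta(c,\tau)\lesssim\Phi(u)+\sqrt{\epsilon\tau}+Q.\tag{C4}$$

We now sum over the geometric sequence $\tau_\ell$. Put $\theta=\tau/(256\cdot504\,\rho^2)$. The following four cases cover all phases.

*Case 1: $\tau\le\rho^2/Q$.* Apply Lemma 5.2 with $\bar x$ a maximizer for the mean demand. Then $g_z(\mathbf E N)=0$, and (C3) gives $\Delta\le\sum_q\sqrt{\tau p_q}\le\sqrt{Q\tau}$. These phases contribute $O(\rho)$.

*Case 2: $\tau>\rho^2/Q$ and $\theta\le2H$.* There are $O(H)$ such phases. Take $u^2=\delta^2/(2H)$, so that $\epsilon=1/(2n)$. Lemma 5.4 gives $\Phi(u)\lesssim\rho^2H/K=\rho$. Also, $\epsilon\tau\lesssim\rho^2$ and $Q\le\rho$. By (C4), these phases contribute $O(\rho H)$.

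*Case 3: $\theta>2H$ and $\tau\le\rho^8$.* Take $u^2=504\kappa^2\tau$. Then $\Phi(u)=0$ and $\delta^2/u^2=\theta$, so $\epsilon\le e^{-\theta/2}\le1/2$. By (C4),
$$\Delta\lesssim\rho\sqrt\theta\,e^{-\theta/4}+Q.$$
These phases contribute $O(\rho+Q\log\rho)$. This is $O(\rho H)$, because $Q\log\rho\le Q\log Q+\rho$.

*Case 4: $\tau>\rho^8$.* Let $X(b)$ maximize $f(x,b)-\eta\|x\|_2^2/2$ over $\mathcal X$. By Lemma B.1 and the second bound in Lemma 5.3, its Jacobian satisfies $\sum_qp_q\|Je_q\|_2^2\le\kappa^2n$ almost everywhere. Hence
$$\|X(b)-X(\mathbf E N)\|_2\le\kappa\sqrt n\,\max_q\frac{|b_q-\tau p_q|}{p_q}.$$

Consider the event that $|N_q-\tau p_q|\le\tau p_q/(16\rho^{3/2})$ for all $q$. On this event $N\in\mathcal B$, and the bound above is at most $\delta$ at $b=N$. By (F2) and $p\ge1/\rho$, the event fails with probability at most $2Qe^{-\sqrt\tau/768}$.

Apply Lemma 5.2 with $\bar x=X(\mathbf E N)$. Then $g_z\le n\eta x_{\max}^2/2$ on this event and at $\mathbf E N$. On its complement, use (C3), Cauchy–Schwarz, and $\mathbf E\|N-\mathbf E N\|_1^2\le Q\tau$. Letting $\eta\to0$ gives
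$$\Delta\le Q\sqrt{2\tau}\,e^{-\sqrt\tau/1536}\le2\tau e^{-\sqrt\tau/1536}.$$
These phases contribute $O(1)$.

All four estimates are uniform in $c$. Lemma 5.1 now gives a total loss of $O(\rho H)$. □
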